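# Density and Exact Order of Approximation by Deep Sigmoidal Networks with Bounded Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network operators with integer weights still use real coefficients, and both their weights and their widths grow with the accuracy. We show that depth can replace these three resources. For each activation function in a large class there is a constant $B$ such that, at every width $w\ge2$, networks whose parameters are all integers in $[-B,B]$ approximate uniformly every real network of the same width, with at most $w$ inputs and outputs and with values in $[-1,1]$. One can take $B=6$ for the logistic function and $B=4$ for the hyperbolic tangent. Hence the minimal widths for universal approximation are the same as for real parameters. We also prove that smooth sigmoidal networks of width $W$ and depth $L$, with parameters $-1,0,1$, approximate the Hölder ball of order $r$ in $d$ variables with exact order $(W^2L)^{-r/d}$. This holds for $W\ge Cd$ and $L\ge C(\log W)^6$.

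**Keywords:** deep neural networks, integer weights, sigmoidal functions, density results, minimal width, order of approximation.

**AMS Subject Classification:** 41A25; 41A30; 41A46.

## 1 Introduction

By Cybenko's theorem [9], neural networks (NNs) with one hidden layer and a continuous sigmoidal activation $\sigma$ approximate every continuous function on a cube. Chui and Li [5] showed that the weights and thresholds of the hidden layer can be integers. The NN operators (see [7]) provide explicit approximants, built from the functions $\sigma(nx-k)$ and the samples $f(k/n)$. Costarelli [6] nested these operators and proved density for any fixed number of layers. He left open what the additional layers contribute to the accuracy, together with the multivariate case and best approximation.

In these results only part of the network is integer. The target is stored in real coefficients, and both the integers and the width tend to infinity. Here we ask whether additional layers can do all of this work. We fix the width and require every parameter to belong to a fixed finite set of integers.

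For real parameters, narrow networks are well studied. Width $d+1$ is necessary for uniform approximation of scalar functions of $d$ variables [14, 15], and it is sufficient for ReLU [14]. Upper bounds for general activations are in [16]. For $L^p$ approximation with $m$ outputs, the minimal width is $\max\{d,m,2\}$ for ReLU [17] and for the usual sigmoidal functions [25]. The constructions for sigmoidal functions pass information through a layer by means of weights that tend to zero and to infinity.

Finite sets of parameters have been studied mainly for homogeneous activations, such as ReLU and the square [3, 12, 13, 22]. There a weight can be assembled exactly from its binary digits. Cai [4] found a finite set of piecewise affine maps, with irrational coefficients, whose compositions approximate diffeomorphisms. General activations are treated in [23], on a finite grid and without a bound on the width. Recently Li, Shen, Yang and Zhang [19] obtained the order $W^{-2r/d}$ with parameters $-1,0,1$, for $r\le1$, in $L^p$ and at fixed depth, using specially designed activations. To our knowledge, no density theorem with bounded width and finitely many parameter values was known for the logistic function or the hyperbolic tangent.

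We prove two results. The first (Section 3) says that bounded integer parameters do not cost a single extra neuron per layer. The second (Section 4) gives the exact order of best uniform approximation with parameters $-1,0,1$, jointly in width and depth, for every smoothness and dimension. Section 5 contains explicit constants and shows which hypotheses are necessary.

The main difficulty is that integer weights cannot be small, so the linear part of $\sigma$ is not directly accessible. We contract the data towards a fixed point of one layer, mix the coordinates there, and expand them again. Rescaling near a fixed point to find flows in the closure of a set of compositions is an idea from holomorphic dynamics [20, 21]. Generating vector fields by Lie brackets is familiar from [1] and, for deep networks, from [8]. Section 4 also uses bit extraction [2, 24, 28], with a multilevel allocation of bits as in [26].

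## 2 Preliminaries

We write $I=[-1,1]$, $\mathbf 1=(1,\dots,1)$, and $|\cdot|$ for the maximum norm. Functions of one variable act on vectors coordinate by coordinate. A superscript on a map denotes iteration. The truncation of each component of $F$ to $I$ is denoted by $[F]$.

**Definition 1.** A *$\sigma$-network* from $\mathbb R^d$ to $\mathbb R^m$, of depth $L\geq 1$ and width $w$, is a map
$$\Phi=\mathcal A_L\circ\sigma\circ\mathcal A_{L-1}\circ\cdots\circ\sigma\circ\mathcal A_0,\qquad \mathcal A_i(z)=A_iz+b_i,$$
whose intermediate dimensions are at most $w$. It is *$B$-integer* if all entries of $A_0,\dots,A_L$ and $b_0,\dots,b_L$ are integers in $[-B,B]$. For $B=1$ it is called *ternary*.

The input and output layers are subject to the restriction. There are no skip connections and no scaling factors.

A function is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. The theory of NN operators uses non-decreasing sigmoidal functions such that:

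(Σ1) $\sigma-1/2$ is odd;

(Σ2) $\sigma\in C^2(\mathbb R)$, and $\sigma$ is concave on $[0,+\infty)$.

The decay condition (Σ3) of [6] will not be needed. In Section 3 we assume only:

(A) $\sigma$ is bounded below, $\sigma'$ is positive and locally Lipschitz on $\mathbb R$, and $\sigma'(x)\to0$ as $x\to-\infty$.

Every strictly increasing sigmoidal function with (Σ1) and (Σ2) satisfies (A). So do the hyperbolic tangent, the arctangent and the softplus function.

Limits and closures of continuous maps refer to uniform convergence on compact sets. Composition is jointly continuous for this convergence.

## 3 Density results at a fixed width

Let $\sigma$ satisfy (A). We fix three integers that depend only on $\sigma$. First, choose $k$ such that $g:=-2\sigma+k$ satisfies
$$\sup_Y|g'|<1,\qquad Y:=(-\infty,\,k-2\inf\sigma]\supset g(\mathbb R). \tag{3.1}$$
Then $g$ has a globally attracting fixed point $q$, with $\mu:=g'(q)\in(-1,0)$. Second, choose $n\ge1$ such that, for some $\lambda>1$,
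$$n\,\big(\sigma(c+\ell/2)-\sigma(c-\ell/2)\big)\ge\lambda\ell,\qquad |c|\le1/2,\quad 0\le\ell\le3. \tag{3.2}$$
In particular $n\sigma'\ge\lambda$ on $[-1/2,1/2]$, and the interval $n\sigma(I)$ has length greater than $2$. So we can choose a third integer $k'$ such that $\omega:=n\sigma+k'$ satisfies
$$\omega(I)\supset[q-1,q]. \tag{3.3}$$
Finally, set
$$B:=\max\Big\{4,\ |k|,\ n,\ |k'|+1,\ \Big\lceil n\max_{[-2,2]\cup\{q\}}|\sigma|\Big\rceil\Big\}. \tag{3.4}$$

**Theorem 1.** *Let $\sigma$ satisfy (A), let $w\ge\max\{d,m,2\}$, and let $K\subset\mathbb R^d$ be compact. Suppose that $F:\mathbb R^d\to\mathbb R^m$ is either*

*(i) a network of width $w$ with real parameters, activated by $\sigma$ or by any other continuous monotone function; or*

*(ii) any continuous function, and $w\ge d+m$.*

*Then for every $\varepsilon>0$ there is a $B$-integer $\sigma$-network $\Phi$ of width $w$ with*
$$\max_K|\Phi-[F]|<\varepsilon.$$

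*Remark 1.* Some restriction on the values is unavoidable when $\sigma$ is bounded. If $|F|\le R$ on $K$ with $R$ an integer, one applies the theorem to $F/R$ and multiplies the last affine map by $R$.

We call *layer* a map $z\mapsto A\sigma(z)+b$ of $\mathbb R^w$ with integer entries in $[-B,B]$, and *word* a composition of layers. Let $\mathcal S$ be the closure of the set of words. A *scalar word* is a word in dimension one; acting on each coordinate, it is also a word in dimension $w$. Let $\mathcal D$ be the class of functions on $\mathbb R$ whose derivative is locally Lipschitz and never zero. It is closed under composition.

**Lemma 1.** *(a) The functions $\mu^{-j}(g^j-q)$ converge to a bounded $\kappa\in\mathcal D$ with $\kappa(q)=0$.*

*(b) There are scalar words $E_i$ and integers $j_i\to\infty$ such that $E_i(q+\mu^{j_i}u)$ converges to $\psi(u)$, where $\psi\in\mathcal D$ and $\psi(\mathbb R)\supset I$.*

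*Proof.* (a) This is Koenigs' argument. The function $\mu^{-j}(g^j-q)$ vanishes at $q$, and the logarithm of its derivative is $\sum_{l<j}\log(g'(g^l)/\mu)$. On a compact interval, $g^l-q$ and its derivative tend to zero geometrically by (3.1). Hence the series converges in the Lipschitz norm, and the limit $\kappa$ exists and belongs to $\mathcal D$. It is bounded because $\kappa=\mu^{-2}\kappa\circ g^2$ and $g^2(\mathbb R)\subset g(Y)$ is bounded.

(b) Put $z_0=q$ and $z_{l+1}=e_l(z_l)$, where $e_l=n\sigma+k_l$ and the integer $k_l\in[-B,B]$ is chosen so that $|z_{l+1}|\le1/2$. Let $\widetilde E_i=e_{i-1}\circ\dots\circ e_0$ and $\Lambda_i=\widetilde E_i'(q)$. Since $\Lambda_{l+1}\ge\lambda\Lambda_l$ for $l\ge1$, we have $\sum_{l\le i}\Lambda_l\le C_1\Lambda_i$ for a constant $C_1$.

Let $C_2$ be a Lipschitz constant of $\log\sigma'$ on an interval containing all the intervals $[z_l-1,z_l+1]$. Choose $\eta>0$ with $2C_1\eta\le1$ and $2C_1C_2\eta\le\log2$. For $|v|,|v'|\le\eta/\Lambda_i$ and $l\le i$, we claim that
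$$\tfrac12\Lambda_l\le\widetilde E_l'(q+v)\le2\Lambda_l,\qquad
\Big|\log\frac{\widetilde E_l'(q+v)}{\widetilde E_l'(q+v')}\Big|\le2C_1C_2\Lambda_i|v-v'|. \tag{3.5}$$
Indeed, if the first estimate holds for the indices below $l$, the corresponding points stay within distance $1$ of the orbit $z_0,z_1,\dots$. The chain rule then gives the second estimate for $l$, and taking $v'=0$ gives the first.

Given $R>0$, choose $p$ with $\lambda^p\eta\ge R$. For $i>p$, the map $\widetilde E_i$ is $\widetilde E_{i-p}$ followed by one of finitely many elements of $\mathcal D$. Moreover, $\Lambda_i/\Lambda_{i-p}$ is bounded and at least $\lambda^p$. By (3.5), the logarithms of the derivatives of $u\mapsto\widetilde E_i(q+u/\Lambda_i)$ are uniformly bounded and uniformly Lipschitz on $[-R,R]$.

Choose $j_i$ with $|\mu|<\Lambda_i|\mu|^{j_i}\le1$. By the Arzelà–Ascoli theorem, a subsequence of $\widetilde E_i(q+\mu^{j_i}u)$ converges to some $\widetilde\psi\in\mathcal D$ with $|\widetilde\psi(0)|\le1/2$.

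The range of $\widetilde\psi$ contains an interval centred at $\widetilde\psi(0)$. By (3.2), a suitable scalar layer maps an interval of length $\ell\le3$, with centre in $[-1/2,1/2]$, onto an interval of length at least $\lambda\ell$, again with centre in $[-1/2,1/2]$. After finitely many steps the length exceeds $3$, so the interval contains $I$. Appending these steps to $\widetilde E_i$ and $\widetilde\psi$ gives $E_i$ and $\psi$. □

Consider the groups
$$\mathcal P=\{P\in GL_w(\mathbb R):P\mathbf 1=\mathbf 1\},\qquad \mathcal H=\{\mu^jP:j\in\mathbb Z,\ P\in\mathcal P\}.$$

**Lemma 2.** *For every $H\in\mathcal H$ we have $\psi\circ H\circ\kappa\in\mathcal S$.*

*Proof.* For $i\ne l$, let $Q_{il}(t)$ be the linear map that replaces $z_i$ by $tz_i+(1-t)z_l$. If $Q=Q_{il}(t)$ and $t\in\{-1,\frac12,\frac32,2\}$, then $-2Q$ has integer entries in $[-4,4]$. The layer $z\mapsto-2Q\sigma(z)+k\mathbf 1$ fixes $q\mathbf 1$ and has derivative $\mu Q$ there.

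Thus, if $P$ is a product of $p$ such matrices, there is a word $\Omega$ with
$$\Omega(q\mathbf 1+v)=q\mathbf 1+\mu^pPv+o(|v|).$$
For fixed $j\in\mathbb Z$, Lemma 1 gives
$$E_i\circ\Omega\circ g^{\,j_i+j-p}(z)=E_i\Big(q\mathbf 1+\mu^{j_i}\big(\mu^jP\kappa(z)+o(1)\big)\Big)\longrightarrow\psi\big(\mu^jP\kappa(z)\big).$$

It remains to show that these products are dense in $\mathcal P$. We have $Q_{il}(t)Q_{il}(t')=Q_{il}(tt')$, and the numbers $\pm2^a3^b$, with $a\in\mathbb Z$ and $b\in\mathbb N$, are dense in $\mathbb R$. So the closure contains $Q_{il}(t)$ for all $t\neq0$. For distinct $i,l,l'$, the product $Q_{il'}(1/t)Q_{il}(t)$ adds $(1/t-1)(z_l-z_{l'})$ to $z_i$. Combining these operations, we obtain every element of $\mathcal P$ that differs from the identity in one row.

Replacing the rows of the identity one at a time, we then obtain every $P\in\mathcal P$ whose leading principal minors are non-zero. These matrices are dense in $\mathcal P$. □

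Now define
$$T(z)=\big(\omega(z_1)+1,\ \omega(z_2),\dots,\omega(z_w)\big),\qquad \rho=\kappa\circ T\circ\psi,$$
and let $\mathcal G$ be the closed semigroup generated by $\mathcal H$ and $\rho$. The map $T$ is a layer and, omitting composition signs,
$$\psi\,(H_p\,\rho\cdots\rho\,H_0)\,\kappa=(\psi H_p\kappa)\,T\cdots T\,(\psi H_0\kappa).$$
Hence Lemma 2 yields
$$\psi\circ G\circ\kappa\in\mathcal S\qquad\text{for all }G\in\mathcal G. \tag{3.6}$$

**Lemma 3.** *The semigroup $\mathcal G$ contains all affine maps of $\mathbb R^w$.*

*Proof.* We have $\rho(u)=(\rho_1(u_1),\rho_2(u_2),\dots,\rho_2(u_w))$ with bounded $\rho_1,\rho_2\in\mathcal D$. Since $\kappa$ is injective, $\rho_1$ and $\rho_2$ differ at every point. Each has a zero, by (3.3) and $\psi(\mathbb R)\supset I$. Therefore neither $c:=\rho(0)$ nor the zero $a$ of $\rho$ lies on the line $\mathbb R\mathbf 1$.

Choose $P_0\in\mathcal P$ with $P_0c=a$, and a linear functional $\xi$ with $\xi(\mathbf 1)=0$ and $\xi(c)=1$. For $v\in\mathbb R^w$ and small $\delta=\mu^j$, the map $P_\delta=P_0+\delta\,\xi(\cdot)v$ belongs to $\mathcal P$. As $j\to\infty$,
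$$\delta^{-1}\rho\big(P_\delta\,\rho(\delta u)\big)\longrightarrow\rho'(a)\big(P_0\,\rho'(0)u+v\big),$$
where $\rho'$ is the Jacobian matrix. So there is an invertible $M$ such that $u\mapsto Mu+v$ belongs to $\mathcal G$ for every $v$.

We claim that $\mathcal G$ contains an invertible linear map $D$ with $D\mathbf 1\notin\mathbb R\mathbf 1$. If $M$ is not such a map, then $M\mathbf 1=\alpha\mathbf 1$ and $\alpha M^{-1}\in\mathcal P$. In this case $\mathcal G$ contains all the maps $u\mapsto\alpha u+v$, and hence also
$$\lim_{j\to\infty}\mu^{-j}\alpha\big(\rho(y+\alpha\mu^ju)-\rho(y)\big)=\alpha^2\rho'(y)u,\qquad y\in\mathbb R^w.$$
As $\rho_1$ is bounded, $\rho_1'$ is not constant. Choosing $y$ with $\rho_1'(y_1)\ne\rho_2'(y_2)$ proves the claim.

Let $A$ be invertible with $A\mathbf 1\notin\mathbb R\mathbf 1$. There is $P\in\mathcal P$ with $PD\mathbf 1=A\mathbf 1$. Then $(PD)^{-1}A\in\mathcal P$, and so $A\in\mathcal G$. By density, $\mathcal G$ contains all linear maps. Composing $u\mapsto Mu+v$ with $M^{-1}$ gives the translations. □

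A continuous map from an open subset of $\mathbb R^w$ into $\mathbb R^w$ will be called *reachable* if it is a uniform limit of elements of $\mathcal G$ on each compact subset of its domain. Compositions of reachable maps are reachable where they are defined.

**Lemma 4.** *(a) The time-$t$ map of every polynomial vector field is reachable, for all $t\in\mathbb R$.*

*(b) If $h$ is continuous and monotone on an open interval $U$, its coordinatewise action on $U^w$ is reachable.*

*Proof.* (a) Let $\mathfrak g$ be the set of polynomial fields with the stated property. By Lemma 3, it contains the affine fields and is invariant under permutations of the coordinates.

Let $X$ be a polynomial field. Suppose that reachable maps $F_\delta$ satisfy
$$F_\delta(u)=u+\delta X(u)+o(\delta),\qquad \delta\to0^+,$$
uniformly on each compact set. By the discrete Gronwall inequality, the iterates $F_{t/j}^{\,j}$ converge to the time-$t$ map of $X$ on its domain, for $t>0$. Applying this to products and commutators of flows shows that $\mathfrak g$ is a Lie algebra.

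We have $(\rho_2(\delta x)-\rho_2(0))/(\delta\rho_2'(0))\to x$. Hence $\mathcal G$ contains $u\mapsto(\rho_1(u_1),u_2,\dots,u_w)$. The function $\rho_1'$ is locally Lipschitz and not constant, so $\rho_1''(y)$ exists and is non-zero at some $y$. Then
$$\frac{\rho_1(y+\delta x)-\rho_1(y)}{\delta\rho_1'(y)}=x+\delta\,\frac{\rho_1''(y)}{2\rho_1'(y)}\,x^2+o(\delta).$$
Using both signs of $\delta$, we get $u_1^2\partial_1\in\mathfrak g$. Now use the identities
$$[u_1^2\partial_1,u_1^j\partial_2]=j\,u_1^{j+1}\partial_2,\qquad [u_1^2\partial_2,u_2^2\partial_2]=2u_1^2u_2\partial_2,$$
$$[u_1^3\partial_2,u_2\partial_1]=u_1^3\partial_1-3u_1^2u_2\partial_2,\qquad [u_1^2\partial_1,u_1^j\partial_1]=(j-2)\,u_1^{j+1}\partial_1.$$
In this order, they show that $\mathfrak g$ contains all $u_1^j\partial_2$, then $u_1^2u_2\partial_2$, then $u_1^3\partial_1$, and then all $u_1^j\partial_1$. Finally, $[u_i\partial_1,p\,\partial_1]=u_i(\partial_1p)\partial_1$ for $i\ne1$. This produces every monomial multiple of $\partial_1$, and (a) follows.

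(b) After a change of sign, $h$ is non-decreasing. On a compact interval it is a uniform limit of smooth diffeomorphisms of $\mathbb R$ with positive derivative, so we may assume that it is one of them. The diffeomorphisms $h_t=(1-t)\,\mathrm{id}+th$, $0\le t\le1$, form the flow of the smooth field $(h-\mathrm{id})\circ h_t^{-1}$. Approximate this field uniformly, on a large compact set, by polynomial fields that are piecewise constant in $t$. The claim follows from (a) and Gronwall's inequality. □

*Proof of Theorem 1.* In case (i), add zero rows and columns to the affine maps of $F$. This gives a network $\widetilde F:\mathbb R^w\to\mathbb R^w$ such that the first $m$ components of $\widetilde F(x,0)$ equal $F(x)$.

In case (ii) we may assume that $F$ is a polynomial map. The map $(x,y)\mapsto(x,y+F(x))$, extended by the identity on the remaining coordinates, is the time-one map of a polynomial field. Following it by a permutation gives a map $\widetilde F$ with the same property.

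In both cases, Lemmas 3 and 4 show that $\psi^{-1}\circ[\widetilde F]\circ\kappa^{-1}$ is reachable on $\kappa(\mathbb R)^w$. By (3.6), $[\widetilde F]$ is a uniform limit of words on $K\times\{0\}$. Precede such a word by $\mathcal A_0(x)=(x,0)$, and keep the first $m$ rows of its last layer. The result is the required network. □

**Corollary 1.** *Let $\sigma$ be uniformly continuous and satisfy (A). The $B$-integer $\sigma$-networks of width $w$ approximate*

*(a) every continuous $f:I^d\to I$ uniformly if and only if $w\ge d+1$;*

*(b) every measurable $f:I^d\to I^m$ in $L^p$, $1\le p<\infty$, if and only if $w\ge\max\{d,m,2\}$.*

*Proof.* Sufficiency in (a) is Theorem 1(ii). In (b) it follows from Theorem 1(i), since ReLU networks of width $\max\{d,m,2\}$ are dense in $L^p(I^d,\mathbb R^m)$ [17]. The conditions are necessary even for real parameters. For (a), this is proved in [15] for injective, uniformly continuous activations (if $d=1$, networks of width one are monotone). For (b), it is proved in [17] for monotone activations; see also [25]. □

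## 4 Ternary networks: the exact order of approximation

Write $r=r_0+r_1$, with $r_0\ge0$ an integer and $0<r_1\le1$. Let $\mathcal U^r$ consist of the functions on $I^d$ whose derivatives of order $0,\dots,r_0$ are bounded by $1$, and whose derivatives of order $r_0$ are $r_1$-Hölder with constant $1$. Let $\mathcal T(W,L)$ be the set of ternary $\sigma$-networks from $\mathbb R^d$ to $\mathbb R$ of width $W$ and depth at most $L$.

**Theorem 2.** *Let $\sigma\in C^\infty(\mathbb R)$ be a strictly increasing sigmoidal function with (Σ1) and (Σ2), or let $\sigma=\tanh$. Let $d\ge1$ and $r>0$. There are positive constants $c,C,C_0$, depending on $\sigma,d,r$, and $C_\sigma$, depending only on $\sigma$, such that*
$$c\,(W^2L)^{-r/d}\le\sup_{f\in\mathcal U^r}\ \min_{\Phi\in\mathcal T(W,L)}\|f-\Phi\|_{C(I^d)}\le C\,(W^2L)^{-r/d}$$
*whenever $W\ge C_\sigma d$ and $L\ge C_0(\log W)^6$.*

In particular, at a fixed width the exact order is $L^{-r/d}$.

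In this section $n,\lambda,\kappa,\psi,\rho$ denote new objects, which play the same roles as before. Put
$$\tau(u)=\sigma(1+u)-\sigma(1),\qquad e(u)=n\big(\sigma(u)-\sigma(0)\big),$$
where $n\ge2$ is an integer with $e(1)>1$. Let $s=\tau'(0)$ and $\lambda=e'(0)>1$.

We have $|\tau(u)|\le\theta|u|$ for some $\theta<1$. In the sigmoidal case $\theta=\sigma(1)$ works, by concavity for $u\ge-1$ and by positivity of $\sigma$ for $u<-1$. For $\tanh$, use boundedness and the fact that $\sigma'<1$ away from the origin. The function $e$ is odd, bounded, $\lambda$-Lipschitz, and concave on $[0,+\infty)$. So it has a unique positive fixed point $u_*>1$, and $e'(u_*)<1$.

A $C^\infty$ map of the line is $C^\infty$-conjugate to its linear part near a fixed point whose multiplier is positive and different from $1$ [27]. Extending the conjugacies by their functional equations, we obtain $\kappa,\psi\in C^\infty(\mathbb R)$ with positive derivatives and
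$$\kappa\circ\tau=s\kappa,\qquad \psi(\lambda y)=e(\psi(y)),\qquad \kappa(0)=\psi(0)=0,\qquad \kappa'(0)=\psi'(0)=1.$$
The function $\kappa$ is bounded and Lipschitz, because $\tau$ is. The function $\psi(y)=\lim_i e^i(\lambda^{-i}y)$ is $1$-Lipschitz and has range $(-u_*,u_*)\supset I$. Since $e'(u_*)<1$, it approaches its limits at $\pm\infty$ at a rate $O(|y|^{-\alpha})$, for some $\alpha\in(0,1]$. The same then holds for $\rho:=\kappa\circ\psi$.

A *move* is a map $u\mapsto A\big(\sigma(b\mathbf 1+u)-\sigma(b)\mathbf 1\big)$, where $b\in\{0,1\}$ and $A$ is an integer matrix with entries in $[-n,n]$. A composition of $L$ moves in dimension at most $p$ is a ternary network of depth $L$ and width $2np$. To see this, give each coordinate $u_j$ a group of $n$ neurons with output $\sigma(b+u_j)$ and a group of $n$ neurons with output $\sigma(b)$.

**Lemma 5.** *There is $C=C(\sigma)$ with the following property. Let $\nu\ge C+\log_2p$ be an integer, and let $M$ be a real $p\times p$ matrix with entries bounded by $2^\nu$. Then some composition of at most $C\nu$ moves, in dimension at most $2p$, differs from $\psi\circ M\circ\kappa$ by at most $2^{-\nu}$ on $\mathbb R^p$.*

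*Proof.* Let $l=5\nu$, and choose an integer $h=O(\nu)$ with $32^ls^{h-l}\le2^{-3\nu}$. Then choose an integer $i=O(\nu)$, $i\geq 0$, such that
$$\gamma:=\lambda^is^{h+l}\in(2^{-3\nu}/\lambda,\ 2^{-3\nu}].$$
Round $M/\gamma$ to an integer matrix $Z$. Its entries are smaller than $2^l$ in modulus, so $Z=\sum_{j=1}^l2^{l-j}Z_j$ with ternary matrices $Z_j$.

First apply $\tau$ to the input $h$ times. This gives, uniformly in $u$,
$$v=\kappa^{-1}(s^h\kappa(u))=s^h\kappa(u)+O(s^{2h}).$$
Next, starting from $y=0$, apply the moves
$$(v,y)\mapsto\big(\tau(v),\ 2\tau(y)+Z_j\tau(v)\big),\qquad j=1,\dots,l.$$
Throughout, $|v|=O(s^h)$ and $|y|=O(p2^ls^h)$. Each move therefore differs from its linearization at $0$ by $O(p^24^ls^{2h})$. Every product of these linearizations has norm at most $(p+1)2^l$. Since $l\le2^l$ and $p^3\le2^l$, we end with
$$y=s^{h+l}Z\kappa(u)+O(32^ls^{2h}).$$
Finally, apply $e$ to $y$ a total of $i$ times. From $e^i(\psi(y))=\psi(\lambda^iy)$ and $\lambda^i\le s^{-h-l}$ we get
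$$|e^i(y)-\psi(\lambda^iy)|\le\lambda^i|y-\psi(y)|\le C\lambda^i|y|^2=O(32^ls^{h-l}).$$
Moreover,
$$\lambda^iy=\gamma Z\kappa(u)+O(32^ls^{h-l})=M\kappa(u)+O(p\,2^{-3\nu}).$$
The total error is $O(2^{-2\nu})$, which is at most $2^{-\nu}$ for large $\nu$. □

From now on, $C$ may depend on $\sigma,d,r$, while $c_0$ is a sufficiently large absolute constant. Fix an integer $J\ge1$ and a power of two $V\le2^{Jd}$.

**Definition 2.** A *program* acts on $d+c_0$ real registers, initially $(x,0,\dots,0)$ with $x\in[0,1]^d$, and returns one of them. It is a finite sequence of *instructions* of two kinds:

1. square a register whose value is bounded by $C$ for all $x$;
2. apply a $C$-Lipschitz map to the registers, given by a ReLU network of depth at most $c_0$, width $c_0(d+V)$, and parameters bounded by $2^{CJ}$.

**Lemma 6.** *If $F$ has Hölder norm of order $r$ at most $C$ on $[0,1]^d$, then a program with $O(2^{Jd/2}/V+J^3)$ instructions computes $F$ with uniform error $O(2^{-Jr})$.*

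*Proof.* A product of two bounded registers takes $O(1)$ instructions, by polarization. Multiplication by a constant of size $2^{O(J)}$ takes $O(J)$ instructions. The leading binary digit of an integer $0\le t<2^{i+1}$ is $(t-2^i+1)_+-(t-2^i)_+$. Hence an integer of size $2^{O(J)}$ can be divided by a power of two, with remainder, in $O(J^2)$ instructions.

*Step 1: reading a table.* Let $Q\le2^{CJ}$ be a power of two, let $\beta\ge1$ be an integer, and let $a_t\in[0,1]$ be given for $0\le t<V^2Q^2$. We compute a function of the real variable $t$, with values in $[0,1]$, that is within $2^{-\beta}$ of $a_t$ at these integers. This will take $O(\beta Q+J^2)$ instructions.

Let $\Delta(y)=1-|2y-1|$. The iterate $\Delta^\beta$ maps each dyadic subinterval of $[0,1]$ of length $2^{-\beta}$ onto $[0,1]$. By backward induction on $l$, there are $\xi_i\in[0,1]$, $0\le i<V^2Q$, with
$$|\Delta^{\beta l}(\xi_i)-a_{iQ+l}|\le2^{-\beta},\qquad 0\le l<Q.$$
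Split $t=iQ+l$ and $i=i_0V^2+i_1V+i_2$, with $0\le i_1,i_2<V$. For each $h=0,\dots,Q-1$, add to an accumulator the quantity
$$\frac1V\sum_{a=0}^{V-1}\Big(\sum_{b=0}^{V-1}\xi_{hV^2+aV+b}\,(1-|i_2-b|)_+-|i_1-a|-|i_0-h|\Big)_+ .$$
This is a $3$-Lipschitz function of $(i_0,i_1,i_2)$, given by a ReLU network of depth two and width $O(V)$. So each addition is one instruction. At integers, only $h=i_0$, $a=i_1$, $b=i_2$ contributes, and multiplying the accumulator by $V$ gives $\xi_i$. Then compute
$$\sum_{h=0}^{Q-1}\big(\Delta^{\beta h}(\xi_i)-|l-h|\big)_+=\Delta^{\beta l}(\xi_i)$$
in $O(\beta Q)$ instructions, and truncate the result to $[0,1]$.

*Step 2: a spline expansion.* Let $M_\ell$ be the central B-spline of even order $\ell>r$. On $[0,1]^d$ there is a uniformly convergent expansion
$$F(x)=\sum_{j\ge0}\sum_{k\in\mathbb Z^d}c_{j,k}\prod_{i=1}^dM_\ell(2^jx_i-k_i),\qquad |c_{j,k}|\le C2^{-jr};$$
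see [11]. Discarding the levels $j>J$ costs $O(2^{-Jr})$.

Split each remaining level into the $(2\ell)^d$ classes $k=k^0+2\ell k'$, where $k^0\in\{-3\ell,\dots,-\ell-1\}^d$. For one class, put $y_i=(2^jx_i-k_i^0)/(2\ell)$. Both $y_i$ and $y_i+1/4$ lie in $[0,2^{j+1}]$. Let $\langle y\rangle$ be the distance from $y$ to $\mathbb Z$. The sum over the class equals
$$c_{j,\,k^0+2\ell k'}\prod_{i=1}^dM_\ell\big(2\ell\langle y_i\rangle\big), \tag{4.1}$$
where $k_i'$ is an integer nearest to $y_i$. The product vanishes unless $\langle y_i\rangle<1/4$ for all $i$. In that case
$$k_i'=y_i+\tfrac14-\langle y_i+\tfrac14\rangle. \tag{4.2}$$

To compute $\langle y\rangle$, apply $y\mapsto|y-2^h|$ for $h=j,\dots,0$, and then $y\mapsto\frac12-|y-\frac12|$. The function $M_\ell$ is a fixed combination of truncated powers, evaluated here at bounded arguments. Treating one coordinate at a time, we compute in $O(J)$ instructions the product in (4.1) and the number $t=\sum_ik_i'\,2^{(j+2)(i-1)}$, with $k_i'$ given by (4.2).

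Rescale the coefficients of the class to $[0,1]$ and read them by Step 1, with
$$Q\le C(1+2^{jd/2}/V),\qquad \beta=\beta_j:=1+\lceil(r+1)(J-j)\rceil .$$
Where (4.2) fails, the value that is read is bounded and is multiplied by zero. So (4.1) is computed for all $x$ with error $O(2^{-jr-\beta_j})$. Summing over classes and levels, the error is $O(2^{-Jr})$. The number of instructions is at most
$$C\sum_{j\le J}\big(\beta_j(1+2^{jd/2}/V)+J^2\big)\le C\,(2^{Jd/2}/V+J^3).$$
Besides $x$, only an absolute number of registers is in use at any time. □

*Proof of Theorem 2.* Let $f\in\mathcal U^r$, and let $\chi$ be the increasing affine map of $\kappa(I)$ onto $[0,1]$. The function $F=\psi^{-1}\circ f\circ(\chi\circ\kappa)^{-1}$ has bounded Hölder norm on $[0,1]^d$. Take its program from Lemma 6. We may assume that the length $N$ satisfies
$$J\le N\le C(2^{Jd/2}/V+J^3).$$
All registers remain bounded by $2^{CN}$.

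We first pass to a real $\rho$-network, by standard difference quotients (compare [16, 29]). Choose $a$ with $\rho''(a)\ne0$, and put $H=(\rho-\rho(-\infty))/(\rho(+\infty)-\rho(-\infty))$. For all $u\in\mathbb R$ and $\delta>0$,
$$u=\frac{\rho(\delta u)}{\delta}+O(\delta u^2),\qquad u_+=uH(u/\delta)+O(\delta^\alpha|u|^{1-\alpha}),$$
$$u^2=\frac{\rho(a+\delta u)+\rho(a-\delta u)-2\rho(a)}{\delta^2\rho''(a)}+O(\delta^2u^4).$$
The product $uH(u/\delta)$ is obtained by polarization. Let $\eta=2^{-C_1N}$, with $C_1$ to be fixed below. Taking $\delta=2^{-C_2N}$ with $C_2$ large, we approximate each instruction within $\eta$, on the cube of radius $2^{CN}+1$, by a $\rho$-network with parameters of size $2^{O(N)}$. Its depth is bounded, and its width is at most an absolute multiple of $d+V$.

Concatenate these networks. Absorb the thresholds by adding to each layer one neuron with constant input $1$. It is fed by the constant neuron of the previous layer, or initially by $\kappa(-1)\ne0$. Applying $\psi$ to the output, and padding with zeros, we obtain a function of the form
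$$(\psi M_D\kappa)\circ\cdots\circ(\psi M_1\kappa)(x,-1).$$
Here $D=O(N)$, and the matrices $M_j$ have entries of size $2^{O(N)}$.

Replace each factor by the moves of Lemma 5, with $\nu=C_3N$. The result $\Phi$ is ternary, since the extra input $-1$ only changes some thresholds of the first move from $1$ to $0$.

The replacement perturbs the output of each $\rho$-neuron by $O(2^{-\nu})$, and the final value by at most $2^{-\nu}$. The constant neurons accumulate an error of at most $2^{O(N)-\nu}$. An instruction occupies a bounded number of layers, so it is now executed with error at most $\eta+2^{O(N)-\nu}\le2\eta$, if $C_3$ is large.

The exact instructions are $C$-Lipschitz within distance $1$ of the exact computation. By induction, the error in the registers never exceeds $2\eta NC^N$. This is at most $2^{-Jr}$ if $C_1$ is large. Since $\psi$ is $1$-Lipschitz,
$$\|f-\Phi\|_{C(I^d)}\le C2^{-Jr}.$$
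The network $\Phi$ has depth $O(N^2)$ and width at most $c_\sigma(d+V)$, with $c_\sigma$ depending only on $\sigma$.

Put $C_\sigma=2c_\sigma$. Let $V$ be the largest power of two with $c_\sigma(d+V)\le W$, so that $V\ge W/(4c_\sigma)$. Let $J$ be the largest integer with $2^{Jd}\le c'V^2L$. Choose first $c'$ small and then $C_0$ large. Then $J\ge1$ and $V\le2^{Jd}$, and the depth is at most $C(c'L+J^6)\le L$. This proves the upper bound.

For the lower bound, note that $\mathcal T(W,L)$ has at most $\exp(CW^2L)$ elements. By [18], at least $\exp(c\varepsilon^{-d/r})$ balls of radius $\varepsilon$ are needed to cover $\mathcal U^r$ in $C(I^d)$, for small $\varepsilon$. Comparing the two numbers completes the proof. □

## 5 Activation functions and examples

For the logistic function and for $\tanh$, the difference quotients of $\sigma$ in (3.2) are at least
$$\min\{\sigma'(1),\ (\sigma(2)-\sigma(0))/2\}.$$
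Indeed, the interval lies in $I$ if $\ell\le1$. Otherwise it contains $0$ and lies in $[-2,2]$, and we use symmetry and concavity.

For the logistic function $(1+e^{-x})^{-1}$ this minimum exceeds $0.19$. Conditions (3.1)–(3.3) hold with $k=1$, $q=0$, $n=6$ and $k'=-3$.

For $\tanh$ the minimum exceeds $0.41$. With $k=-3$ we have $Y=(-\infty,-1]$, $\sup_Y|g'|<0.85$ and $q\in(-2,-1)$. We can then take $n=3$ and $k'=-1$. Formula (3.4) gives the following.

**Corollary 2.** *Theorem 1 and Corollary 1 hold with $B=6$ for the logistic function and with $B=4$ for the hyperbolic tangent. In particular, every continuous $f:I\to I$ is a uniform limit of logistic networks with two neurons per layer and all parameters in $\{-6,\dots,6\}$.*

We end with three remarks on the hypotheses of Theorem 1.

*Remark 2.* One cannot take $B\le2$ for the logistic function. Since $\sigma'\le1/4$, every layer is $1$-Lipschitz when $wB\le4$. At width two, all the networks would then have a common Lipschitz constant.

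*Remark 3.* The theorem fails at width one for the logistic function, even with unbounded integers. The cross-ratio
$$\frac{(x_4-x_1)(x_3-x_2)}{(x_2-x_1)(x_4-x_3)}$$
of the points $-1,-\frac13,\frac13,1$ equals $3$. A first neuron with integer weight $j\ne0$ changes it to $1+2\cosh(2j/3)$. Later layers cannot decrease it, because $\sigma$ has negative Schwarzian derivative (see [10]). For a non-constant network it is therefore at least $1+2\cosh(2/3)>3$. So $x/2$ cannot be approximated, although real networks of width one approximate it.

*Remark 4.* Among the non-decreasing sigmoidal functions with (Σ1) and (Σ2), the conclusion of Theorem 1 holds for some $B$ *if and only if* $\sigma$ is strictly increasing. Otherwise $\sigma'$ vanishes outside some interval $[-T,T]$, as for the B-spline sigmoidal functions of [6]. For $R>wT$, an integer network of width $w$ is then constant on a subinterval of $[-R,R]$ of length at least $2(R-wT)/(w+1)$. Hence such networks cannot approximate $x/R$, while real ones can.

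## 6 Conclusions

For strictly increasing sigmoidal functions with (Σ1) and (Σ2), additional layers can replace real coefficients, large weights and growing width simultaneously. Bounded integer parameters approximate whatever real parameters approximate at the same width, up to the normalization of the output. For ternary networks with a smooth activation, in the range of Theorem 2, the order of best approximation depends only on the number $W^2L$ of connections. It is the best order possible for any method that uses that many bits.

Unlike the NN operators, our approximants do not depend linearly or continuously on $f$. Also, only the parameters are discrete, and the neurons are evaluated in exact real arithmetic.

Two questions remain. Theorem 1 gives no estimate of the depth, and we do not know whether the order $L^{-r/d}$ is attained at the minimal width $d+1$. The least admissible $B$ is also unknown; for the logistic function it lies between $3$ and $6$.
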